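\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\M}{\mathfrak{M}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}

\title{How Much Unlabeled Data Help:\\ Minimax Rates for Every Second View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised learning uses a second view of unlabeled examples to learn a classifier of the first view. For conditionally independent views, Xing, Song and Cheng (2022) proved a minimax lower bound of order $d_1/(L+n_3)$, with $L$ labels, $n_3$ unlabeled pairs and dimensions below the cube root of the sample sizes. We determine the minimax regret of a regular parametric first view for \emph{every} dominated family of second-view distributions, with no restriction on the dimensions. The unlabeled pairs are worth as many labels as the exponent with which the second view can tell true labels from random ones. The upper and lower bounds match up to constant factors in the regret and in $n_3$, and up to a term exponentially small in $L$. They cover clean and adversarial training. We compute the rate for known, Gaussian and discrete second views, and also obtain a sharp rate in a linear model without conditional independence.
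\end{abstract}

\section{Introduction}

Labels are costly, while examples with several unlabeled views are often plentiful. Self-supervised learning (SSL) uses one view as a training signal for another. If the views are independent given the label, all of their dependence passes through the label, so an unlabeled pair can partly replace a labeled example \cite{lee}.

Xing, Song and Cheng \cite{xsc} studied the information limit of this idea. Under conditional independence, their lower bound counts each unlabeled pair as one label. They match it by a reconstruction method when the second view is informative and of low dimension. A second view may instead be weak, have more coordinates than there are samples, or take values in a huge vocabulary. Its relation to the label must then be learned from the same unlabeled data, and the bound of \cite{xsc} can be far too optimistic. This paper finds the correct count for any model of the second view.

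\paragraph{Model Setup} The task is to predict $Y\in\{\pm1\}$ from $X_1\in\mathbb R^{d_1}$, where $d_1\ge2$ and the two labels are equally likely. The second view $X_2$ lies in any measurable space and is seen only in training. As in \cite{xsc}, there are four independent i.i.d.\ samples:
\begin{itemize}
\item labeled data $S_1$ ($n_1$ copies of $(X_1,X_2,Y)$) and $S_2$ ($n_2$ copies of $(X_1,Y)$);
\item unlabeled data $S_3$ ($n_3$ copies of $(X_1,X_2)$) and $S_4$ ($n_4$ copies of $X_1$).
\end{itemize}
We write
\[
d=d_1,\qquad L=n_1+n_2,\qquad \ell=d+L .
\]

\begin{definition}
Let $\mathcal P$ be a family of laws of $(X_1,Y)$. Let $\mathcal Q$ be a nonempty family of pairs $Q=(Q_+,Q_-)$ of laws, all dominated by one $\sigma$-finite measure. In the conditional independence (CI) model, $(X_1,Y)\sim P\in\mathcal P$ and $X_2\mid(X_1,Y)\sim Q_Y$ for some $Q\in\mathcal Q$. Both $P$ and $Q$ are unknown.
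\end{definition}

\paragraph{Contributions} First, we define an effective sample size $N(\ell,m)$ through a testing problem that involves only $\mathcal Q$. For every $\mathcal Q$ and all sample sizes, the minimax regret $\M$ of a regular first view satisfies
\begin{equation}\label{main}
\frac{c\,d}{N(\ell,8n_3)}\ \le\ \M\ \le\ \frac{C\,d}{N(\ell,\lfloor cn_3\rfloor)}+Ce^{-cL}.
\end{equation}
The constants do not depend on $\mathcal Q$. The left side recovers the CI rate of \cite[Theorem 1]{xsc} without its dimension condition, and can exceed it by a power of $n_3$. The right side shows that it is sharp for each $\mathcal Q$ separately.

Second, we evaluate $N$. At signal strength $s$, the unlabeled pairs are worth $\min\{n_3,\,n_3s^2,\,n_3^2s^4/d_2\}$ labels for a Gaussian view in $\mathbb R^{d_2}$, and $\min\{n_3s^2,\,n_3^2s^4/k,\,n_3^3s^4/k^2\}$ labels for a view with $k$ values.

Finally, a simpler argument gives a two-sided, non-asymptotic version of the bound of \cite{xsc} without CI, in a linear Gaussian model.

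\section{Related Works}

\paragraph{Self-Supervised Learning} Lee et al.\ \cite{lee} give upper bounds for reconstruction under exact and approximate CI. Tinati and Tu \cite{tt} find the limiting risk of two-stage parametric estimators. Both analyze given procedures. Our estimator uses two ideas from co-training. Blum and Mitchell \cite{bm} observed that a weak predictor on one view supplies noisy labels for the other; see also \cite{blanchard}. Balcan and Blum \cite{bb} search over weak predictors and use labels only to fix the orientation.

\paragraph{Adversarial Training} Pseudolabels improve robustness \cite{carmon}, and supervised minimax rates are known for robust Gaussian classification \cite{dan}. We certify a robust Bayes classifier by a translation attack, as in \cite{bhagoji}.

\paragraph{Minimax Lower Bound} The closest result is \cite{xsc}. Semi-supervised rates for a single-view Gaussian mixture appear in \cite{tifrea}. Our Gaussian rate has the shape of the one-sided singular vector rates of Cai and Zhang \cite{cz}. We know of no earlier characterization for a general second view.

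\paragraph{Testing and Noise} The exponent below is a composite version of the testing quantity in \cite{ppv}. For discrete views we use the tester of \cite{dgkpp} and adapt the priors of \cite{paninski,dk}. Comparisons between noise and erasure go back to \cite{wz,sam}; Lemma \ref{noise} proves the variant needed here. It also uses Stein's maximal inequality \cite{stein}. Reading a test as a sequence of bets is a standard device \cite{shafer}.

\section{Minimax Lower Bound}

For a Borel classifier $f$, let $R_P(f,\epsilon)$ be the probability that $f(z)\ne Y$ for some $z$ within distance $\epsilon$ of $X_1$, in a fixed norm. Clean training is the case $\epsilon=0$. The regret and the minimax regret are
\[
\Reg_P(f)=R_P(f,\epsilon)-\inf_{f'}R_P(f',\epsilon),\qquad
\M=\inf_{\widehat f}\sup_{P\in\mathcal P,\,Q\in\mathcal Q}\E\,\Reg_P(\widehat f).
\]
Neither infimum is restricted to linear rules.

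Let $\mathcal B=-\mathcal B$ be a closed subset of the unit sphere of $\mathbb R^d$ that contains the cap $\{\beta_1\ge1/2\}$. Fix $A\ge1$. Throughout, $c$ and $C$ are positive constants depending only on $A$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The following is a quantitative counterpart of the parametric assumption in \cite{xsc}.

\begin{assumption}\label{A1}
$\mathcal P$ contains laws $P_\beta$, $\beta\in\mathcal B$, with a common $X_1$-marginal, such that for all $\beta,\beta'$ and all classifiers $f$,
\[
H(P_\beta,P_{\beta'})\le A\|\beta-\beta'\|,\qquad
\Reg_{P_\beta}(f)+\Reg_{P_{\beta'}}(f)\ge\|\beta-\beta'\|^2/A .
\]
\end{assumption}

Example \ref{logit} verifies this for the logistic model, which is the link used in the lower bound proof of \cite{xsc}. The second view enters only through the next definition.

\begin{definition}
A \emph{test on $m$ pairs} is a measurable $\phi(v,y)\in[0,1]$, where $v$ lists $m$ second views and $y\in\{\pm1\}^m$. It has \emph{exponent} $K$ if
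\[
2^{-m}\sum_y\phi(v,y)\le e^{-K}\quad\text{for every }v.
\]
Its \emph{miss probability} is $\sup_{Q\in\mathcal Q}\E_Q(1-\phi)$, computed on $m$ i.i.d.\ copies of $(X_2,Y)$. For $0<\delta<1$, let $K(m,\delta)\ge0$ be the supremum of the exponents of tests with miss probability at most $\delta$. The \emph{effective sample size} is
\[
N(\ell,m)=\inf_{0<\delta\le1/2}\frac{\ell+K(m,\delta)}{\delta}.
\]
\end{definition}

Thus $K(m,\delta)$ says that the second views rule out all but a fraction $e^{-K}$ of the labelings. The infimum over $\delta$ accounts for views that are uninformative on a rare event. The function $N$ is nondecreasing in $m$. Since $\phi\le2^me^{-K}$,
\begin{equation}\label{triv}
2\ell\le N(\ell,m)\le2(\ell+m+1).
\end{equation}

\begin{theorem}\label{lower}
Under CI and Assumption \ref{A1}, for every $\mathcal Q$ and all $n_1,\dots,n_4\ge0$,
\[
\M\ge\frac{c\,d}{N(\ell,8n_3)} .
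\]
\end{theorem}

By \eqref{triv}, this is at least $cd/(d+L+n_3)$. When $d\le L+n_3$, that is the order $\frac{d_1}{n_1+n_2}\wedge\frac{d_1}{n_1+n_3}$ obtained in \cite{xsc} under $(d_1+d_2)\log n_i=o(n_i^{1/3})$.

All proofs are in the appendix. The obstacle in Theorem \ref{lower} is that averaging over $Q$ makes the observations dependent. We split the law of $X_1$ given $Y$ into two parts. One part reveals $Y$ and is the same for two competing values of $\beta$. The other is nearly independent of $Y$. This bounds the information about $\beta$ by how well each hidden label can be predicted from the second views and the other labels.

\section{Convergence Upper Bound}

\subsection{An Estimator for Any Second View}

We assume that the supervised problem has a well-behaved correlation criterion.

\begin{assumption}\label{A2}
There are known classifiers $f_\beta$ and known functions $h_\beta:\mathbb R^d\to[-1,1]$, continuous and odd in $\beta\in\mathcal B$, with the following property. For each $P\in\mathcal P$ there is $\beta_P\in\mathcal B$ such that, with $g(\beta)=\E_P[Yh_\beta(X_1)]$,
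\begin{enumerate}
\item[(1)] $\E_Ph_\beta(X_1)=0$ and $\|h_\beta(X_1)-h_{\beta'}(X_1)\|_{\psi_2}\le A\|\beta-\beta'\|$;
\item[(2)] $g(\beta_P)-g(\beta)\ge\|\beta-\beta_P\|^2/A$;
\item[(3)] $\Reg_P(f_\beta)\le A\|\beta-\beta_P\|^2$.
\end{enumerate}
Here $\|W\|_{\psi_2}=\inf\{t:\E e^{W^2/t^2}\le2\}$.
\end{assumption}

\begin{theorem}\label{upper}
Under CI and Assumption \ref{A2}, for every $\mathcal Q$ and all $n_1,\dots,n_4\ge0$, there is an estimator with
\[
\sup_{P,Q}\E\,\Reg_P(\widehat f)\le\frac{C\,d}{N(\ell,\lfloor n_3/(16A^2)\rfloor)}+Ce^{-cL}.
\]
It uses neither $S_4$ nor the second views in $S_1$.
\end{theorem}

The estimator tries $e^{O(d)}$ crude guesses of $\beta_P$, each of which produces noisy pseudolabels on $S_3$. The main step turns a test designed for true labels into one that accepts noisy labels at an unknown noise level. That test is then written as a sequence of bets, and the bets replace the missing labels in the criterion $g$. The labeled data fix the sign.

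Theorems \ref{lower} and \ref{upper} give \eqref{main}. By \eqref{triv}, the term $e^{-cL}$ can be dropped once $L\ge C\log(n_3+2)$. In that range, and up to the constants in \eqref{main}, $S_4$ does not help and $S_1$ is worth no more than $S_2$, whatever $\mathcal Q$ is.

\subsection{Explicit Rates in Clean and Adversarial Training}

\begin{example}\label{logit}
Let $X_1\sim N(0,I_d)$ and $\E[Y\mid X_1]=\tanh(b\,\beta^\top X_1)$, with an unknown unit vector $\beta$ and unknown $b\in[1,2]$. For the $\mathcal L_2$ attack with any $0\le\epsilon\le1/4$, Assumptions \ref{A1} and \ref{A2} hold on the whole sphere with a universal $A$, with $f_\beta(x)=\sgn(\beta^\top x)$ and $h_\beta(x)=\tanh(\beta^\top x)$.
\end{example}

\begin{theorem}\label{rates}
In each of the following cases, $N(\ell,m)\asymp\ell+\Gamma(m)$ with universal constants.
\begin{enumerate}
\item[(a)] If $\mathcal Q=\{(Q_+,Q_-),(Q_-,Q_+)\}$, then $\Gamma(m)=mH^2(Q_+,Q_-)$.
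\item[(b)] If $\mathcal Q$ consists of all Gaussian pairs with means $\pm\mu$, covariance $I_{d_2}$ and $\|\mu\|\ge s$, then $\Gamma(m)=\min\{m,\ ms^2,\ m^2s^4/d_2\}$.
\item[(c)] If $\mathcal Q$ consists of all pairs on $k\ge2$ points with $\TV(Q_+,Q_-)\ge s$, where $0<s\le1/2$, then $\Gamma(m)=\min\{ms^2,\ m^2s^4/k,\ m^3s^4/k^2\}$.
\end{enumerate}
Hence, under Assumptions \ref{A1} and \ref{A2} and for $L\ge C\log(n_3+2)$,
\[
\M\asymp\frac{d_1}{d_1+n_1+n_2+\Gamma(n_3)} .
\]
The lower bound needs no condition on $L$.
\end{theorem}

Take $s\asymp1$ and $n_3\gg\ell$. In (b), the rate $d_1/n_3$ of \cite{xsc} is attainable exactly when $d_2=O(n_3)$. In (c) with $k=n_3^{5/4}$ and $\ell\le\sqrt{n_3}$, the rate is $d_1/\sqrt{n_3}$. Case (a) allows $Q_+$ and $Q_-$ to have equal means. Then $\E[X_2\mid X_1]$ is constant, so least-squares reconstruction has no signal, yet each pair can still be worth a constant fraction of a label.

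\begin{remark}
An exponential term in Theorem \ref{upper} is necessary in general. In Example \ref{logit} with case (a), replace $\beta$ by $-\beta$ and swap $Q_+$ with $Q_-$. The law of the unlabeled data does not change. If $a=\int\sqrt{dQ_+dQ_-}$, each labeled observation has Hellinger affinity at least $ca$ between the two models. The two-point bound and Assumption \ref{A1} give $\M\ge c(ca)^{2L}$.
\end{remark}

\section{Additional Discussions}

\subsection{Without Conditional Independence}

In \cite{xsc}, the gain without CI comes from $\beta$ lying in the span of a linear pretext map. The next result gives the rate of such a model in all dimensions, with its dependence on the signal strength. Its proof uses only standard tools.

\begin{proposition}\label{noci}
Let $(X_1,Y)$ and the attack be as in Example \ref{logit}. Let $X_2=s\Theta^\top X_1+\xi$, where $0<s\le1$, $2\le d_2\le d_1$ and $\xi$ is an independent standard Gaussian vector. The unknown $\Theta\in\mathbb R^{d_1\times d_2}$ has orthonormal columns whose span contains $\beta$. For all sample sizes, the minimax regret is of order
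\[
\frac{d_2}{d_2+n_1+n_2}+\frac{d_1}{d_1+n_1+n_2+s^2n_3}.
\]
\end{proposition}

\section{Conclusion}

Under CI, a testing exponent of the second view determines how many labels the unlabeled pairs replace. The result has some limits. It assumes balanced classes. The estimator depends on $\mathcal Q$ and is not claimed to be computationally efficient. For general $\mathcal Q$, the two sides of \eqref{main} evaluate $N$ at different constant multiples of $n_3$. Finally, the theorems allow any attack norm, but we verified their assumptions only for clean and $\mathcal L_2$ risk.

\appendix

\bigskip\noindent Section A contains the lemmas. Sections B, C and D prove the results of Sections 3, 4 and 5.

\section{Lemmas}

Write $X=X_1$ and $V=X_2$; from now on subscripts index observations. Let $U$ be the uniform law on a cube of signs. Let $\kl(t)$ be the divergence of a sign with mean $t$ from a fair sign. It is convex, and $t^2/2\le\kl(t)\le t^2$. We use two facts about tests.
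\begin{itemize}
\item[(T1)] Apply a test with exponent $K$ and miss probability $\delta$ to $r$ disjoint blocks. Then $1-\prod_{j\le r}(1-\phi_j)$ has exponent $K-\log r$ and miss probability $\delta^r$.
\item[(T2)] If $0\le\phi\le1$ and $\E_{\Lambda_0}\phi\le e^{-K}$, then $\KL(\Lambda\|\Lambda_0)\ge K\,\E_\Lambda\phi-\log2$, by data processing.
\end{itemize}

\begin{lemma}\label{info}
Let $(O,Y_1,\dots,Y_n)$ have any fixed law, and put
\[
\kappa=\sum_i\E\big(\E[Y_i\mid O,Y_{-i}]\big)^2 .
\]
Given these variables, draw $X_i\sim P(\cdot\mid Y_i)$ independently, and let $\Prob_P$ be the law of $(O,X_1,\dots,X_n)$. If $P$ and $P'$ have balanced labels and the same $X$-marginal $\nu$, then $\TV(\Prob_P,\Prob_{P'})\le2\sqrt\kappa\,H(P,P')$.
\end{lemma}

\begin{proof}
Write the regression functions $\E[Y\mid X]$ of $P$ and $P'$ as $\eta\pm e$. Both $\eta$ and $e$ have $\nu$-mean zero, and $|\eta|+|e|\le1$. For $t\in\{-1,0,1\}$, let $\Prob_t$ be the experiment in which $X$ given $Y=y$ has $\nu$-density
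\[
1+y(\eta+te)=\big(|\eta|+y\eta\big)+\big(1-|\eta|+tye\big).
\]
Both summands are nonnegative. Their masses are $\alpha=\int|\eta|\,d\nu$ and $1-\alpha$, for every $y$ and $t$. We may assume $\alpha<1$, since otherwise $e=0$. The set $I$ of indices drawn from the second summand is therefore independent of $(O,Y)$, and its law does not depend on $t$.

Reveal $O$, $I$ and $(X_i)_{i\notin I}$. Their joint law does not depend on $t$. Then reveal the $X_i$, $i\in I$, in order. Given the past, $X_i$ has density $(1-|\eta|+tb_ie)/(1-\alpha)$, where $b_i=\E_t[Y_i\mid\text{past}]$. Its $\chi^2$-divergence from the density at $t=0$ is
\[
\frac{b_i^2J}{1-\alpha},\qquad J=\int\frac{e^2}{1-|\eta|}\,d\nu\quad(0/0=0).
\]
Given $I$, the past is generated from $(O,Y_{-i})$ with independent randomness. Hence $\E_t[b_i^2\mid I]\le\E(\E[Y_i\mid O,Y_{-i}])^2$. Since $\Prob(i\in I)=1-\alpha$, the chain rule and data processing give $\KL(\Prob_{\pm1}\|\Prob_0)\le\kappa J$. Moreover
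\[
J\le\int\Big(\frac{e^2}{1+\eta}+\frac{e^2}{1-\eta}\Big)d\nu=\int\frac{(dP-dP')^2}{dP+dP'}\le2H^2(P,P').
\]
Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

\begin{lemma}\label{assouad}
Let Assumption \ref{A1} hold and $2\le k\le d$. Suppose the data have laws $\Prob_\beta$ with $\TV(\Prob_\beta,\Prob_{\beta'})\le\sqrt{n_*}\|\beta-\beta'\|$ for all $\beta,\beta'\in\mathcal B$ supported on the first $k$ coordinates. Then every estimator has $\sup_\beta\E_\beta\Reg_{P_\beta}(\widehat f)\ge ck/(k+n_*)$.
\end{lemma}

\begin{proof}
Put $t^2=1/(16(k+n_*))$ and $\beta_\omega=(\sqrt{1-(k-1)t^2},\,t\omega,\,0)$ for $\omega\in\{\pm1\}^{k-1}$. Neighboring vertices have total variation at most $1/2$. By Assouad's lemma \cite[Theorem 2.12]{tsy}, any $\widehat\omega$ then has expected Hamming error at least $(k-1)/4$ at some $\omega$. Let $\widehat\omega$ minimize $\Reg_{P_{\beta_\omega}}(\widehat f)$ over $\omega$. Assumption \ref{A1} gives $2\Reg_{P_{\beta_\omega}}(\widehat f)\ge4t^2\,\mathrm{Ham}(\omega,\widehat\omega)/A$, which proves the claim.
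\end{proof}

Call $Z$ a \emph{$\rho$-noisy copy} of $y\in\{\pm1\}^n$ if its coordinates are independent signs with means $\rho y_i$.

\begin{lemma}\label{noise}
Let $0<\rho_0\le1$, and let $I\subset[n]$ contain each index independently with probability $p=\rho_0^2/4$. Let $\mathcal L\subset\{\pm1\}^n$ be nonempty. Suppose that for every law $\mu$ on $\mathcal L$, the marginals $\mu_I$ satisfy
\[
\E_I\KL(\mu_I\|U)\ge2\log(1/\zeta).
\]
Then there is $\mathcal Z\subset\{\pm1\}^n$ with $U(\mathcal Z)\le16\zeta$ such that, for all $y\in\mathcal L$ and $\rho\in[\rho_0,1]$, a $\rho$-noisy copy of $y$ lies in $\mathcal Z$ with probability at least $1-2\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1: an entropy inequality.} Let $W(\cdot\mid y)$ be the law of a $\rho_0$-noisy copy. We claim that every joint law $\Lambda$ of two sign vectors $(Y,Z)$ satisfies
\begin{equation}\label{ent}
\KL(\Lambda_Z\|U)+\E\,\KL\big(\Lambda_{Z\mid Y}\|W(\cdot\mid Y)\big)\ge\E_I\KL(\Lambda_{Y_I}\|U).
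\end{equation}
Let $\Phi_k$ be the divergence of $(Z_{\le k},Y_{I\cap(k,n]})$ from $U$, averaged over $I$. Then $\Phi_n$ is the first term of \eqref{ent} and $\Phi_0$ is its right side. For fixed $I$, let $a$ and $b$ be the conditional means of $Z_k$ and $Y_k$ given $(Z_{<k},Y_{I\cap(k,n]})$. The chain rule gives
\[
\Phi_k-\Phi_{k-1}=\E[\kl(a)-p\kl(b)].
\]
The chain rule also splits the second term of \eqref{ent} as $\sum_k\lambda_k$. By Pinsker's and Jensen's inequalities,
\[
\lambda_k\ge\tfrac12\E\big(\E[Z_k\mid Y,Z_{<k}]-\rho_0Y_k\big)^2\ge\tfrac12\E(a-\rho_0b)^2 .
\]
Since $\frac12a^2+\frac12(a-\rho_0b)^2\ge pb^2$, we get $\Phi_k-\Phi_{k-1}+\lambda_k\ge0$. Summing over $k$ proves \eqref{ent}.

\emph{Step 2: a test at noise level $\rho_0$.} Let $Y\sim\mu$ on $\mathcal L$, and let $\mu'$ be the law of its $\rho_0$-noisy copy $Z$. Put $\alpha=\sum_z\sqrt{\mu'(z)U(z)}$. Define $\Lambda$ by giving $Z$ the law $\sqrt{\mu'U}/\alpha$ and keeping the conditional law of $Y$ given $Z$. Then
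\[
-2\log\alpha=\KL(\Lambda_Z\|U)+\KL(\Lambda_Z\|\mu')=\KL(\Lambda_Z\|U)+\KL(\Lambda\|\mu\otimes W).
\]
This is at least the left side of \eqref{ent}. As $\Lambda_Y$ is supported on $\mathcal L$, the hypothesis gives $\alpha\le\zeta$. Hence $\sum_z\min(\mu'(z),U(z))\le\zeta$ for every $\mu$. By von Neumann's minimax theorem, a single $\psi:\{\pm1\}^n\to[0,1]$ satisfies
\[
\E_U\psi+\E_{W(\cdot\mid y)}(1-\psi)\le\zeta\qquad\text{for all }y\in\mathcal L .
\]

\emph{Step 3: unknown noise level.} Let $T_t\psi(z)$ be the mean of $\psi$ at a $t$-noisy copy of $z$. With independent uniform $\omega_i\in[0,1]$, we have $T_t\psi=\E_\omega\E_U[\psi\mid z_i:\omega_i\le t]$. For fixed $\omega$, the inner expectation is a martingale in $t$. Doob's inequality gives $\|\sup_tT_t\psi\|_{L^2(U)}\le2\sqrt\zeta$. So $\mathcal Z=\{\sup_{0\le t\le1}T_t\psi\ge1/2\}$ has $U(\mathcal Z)\le16\zeta$.

If $Z$ is a $\rho$-noisy copy of $y\in\mathcal L$, then $\E\,T_{\rho_0/\rho}\psi(Z)=T_{\rho_0}\psi(y)\ge1-\zeta$. Markov's inequality gives $\Prob(Z\notin\mathcal Z)\le2\zeta$.
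\end{proof}

\begin{lemma}\label{bets}
Suppose some test on $m$ pairs has exponent $K\ge200$ and miss probability at most $\delta$. Let $0<\rho_0\le1$ and $n\ge16m/\rho_0^2$. There are measurable weights $u_i=u_i(V_1,\dots,V_n,Z_{<i})$, with $\sum_iu_i^2\le1$ always, that have the following property. If the $(V_i,Y_i)$ are i.i.d.\ under any $Q\in\mathcal Q$ and, given them, $Z$ is a $\rho$-noisy copy of $Y$ with $\rho\ge\rho_0$, then
\[
\Prob\Big(\sum_iu_iY_i<\sqrt K/100\Big)\le2\delta^4+Ce^{-cK}.
\]
\end{lemma}

\begin{proof}
Take $I$ as in Lemma \ref{noise}. Since $pn\ge4m$ and a binomial median is at least $\lfloor pn\rfloor$, we have $\Prob(|I|\ge4m)\ge1/2$. When $|I|\ge4m$, let $\phi_I$ be the four-block test of (T1) on the first $4m$ indices of $I$. Define
\[
\mathcal L(v)=\big\{y:\ \E[\phi_I(v,y)\mid|I|\ge4m]\ge1/2\big\}.
\]
Markov's inequality gives $\Prob(Y\notin\mathcal L(V))\le2\delta^4$. By (T2), every law $\mu$ on $\mathcal L(v)$ has
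\[
\E_I\KL(\mu_I\|U)\ge\tfrac14(K-\log4)-\log2\ge K/5 .
\]
If $\mathcal L(v)$ is empty, set $u=0$. Otherwise take the set $\mathcal Z$ of Lemma \ref{noise} with $\zeta=e^{-K/10}$. It depends on $v$ only through $\mathcal L(v)$, which has finitely many values, so the construction is measurable.

Put $F=\frac12+\frac{1_{\mathcal Z}}{2U(\mathcal Z)}$ and $K'=K/20\ge10$. On $\mathcal Z$ we have $\log F\ge K/10-\log32\ge K'$. The martingale $F_k=\E_U[F\mid z_{\le k}]\ge1/2$ factors as $\prod_{i\le k}(1+a_iz_i)$, where $a_i=a_i(z_{<i})\in[-1,1]$. Since $\log(1+t)\le t-t^2/4$ on $(-1,1]$,
\[
\sum_{i\le k}a_iz_i\ge\log F_k+\tfrac14\sum_{i\le k}a_i^2 .
\]
Let $\tau$ be the first $k$ with $\sum_{i\le k}a_i^2\ge K'$, or $n$ if there is none. Set $u_i=a_i1\{i\le\tau\}/\sqrt{K'+1}$. Then $u_i$ depends only on $v$ and $z_{<i}$, and $\sum_iu_i^2\le1$. For $z\in\mathcal Z$, the last display at $k=\tau$ gives
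\[
\sum_iu_iz_i\ge\frac{\min\{K',\,K'/4-\log2\}}{\sqrt{K'+1}}\ge\frac{\sqrt{K'}}9 .
\]
Given $(V,Y)$, the sum $\sum_iu_i(Z_i-\rho Y_i)$ is a martingale. By Hoeffding's lemma, its moment generating function is at most $e^{\lambda^2/2}$. So it exceeds $\sqrt{K'}/18$ with probability at most $e^{-cK}$. Outside this event and the event $Z\notin\mathcal Z$, we have $\rho\sum_iu_iY_i\ge\sqrt{K'}/18\ge\sqrt K/100$. Since $0<\rho\le1$, the claim follows.
\end{proof}

\begin{lemma}\label{mest}
Let Assumption \ref{A2} hold. Let $(\mathcal G_i)$ be a filtration such that all $Y_i$ are $\mathcal G_0$-measurable, $X_i$ is $\mathcal G_i$-measurable, and $X_i\mid\mathcal G_{i-1}\sim P(\cdot\mid Y_i)$. Consider at most $(3A^2)^d$ predictable sequences $u$ with $\sum_iu_i^2\le1$. Put
\[
M_u(\beta)=\sum_iu_ih_\beta(X_i),\qquad a_u=\sum_iu_iY_i,\qquad\widehat\beta_u\in\arg\max_{\mathcal B}M_u .
\]
For $\tau>0$, let $\Delta$ be the largest distance from $\widehat\beta_u$ to $\{\pm\beta_P\}$ among the $u$ with $\max\{M_u(\widehat\beta_u),|a_u|\}\ge\tau$, and $\Delta=0$ if there are none. Then $\E\Delta^4\le Cd^2/\tau^4$.
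\end{lemma}

\begin{proof}
The labels are balanced and $\E h_\beta=0$, so $\E[h_\beta(X)\mid Y]=Yg(\beta)$. Hence $G_u(\beta)=M_u(\beta)-a_ug(\beta)$ is a martingale sum. Conditioning on $Y$ changes a $\psi_2$ norm by at most a constant factor. Since $\sum u_i^2\le1$, the exponential supermartingale gives $\|G_u(\beta)-G_u(\beta')\|_{\psi_2}\le C\|\beta-\beta'\|$.

For such a process, Dudley's tail bound \cite[Theorem 8.1.6]{ver} bounds the oscillation on a set by $C$ times its entropy integral plus $Ct$ times its diameter, with probability $1-2e^{-t^2}$. Thus, for fixed $\beta_0\in\mathcal B$,
\begin{equation}\label{dud}
\Prob\Big(\sup_{\|\beta-\beta_0\|\le r}|G_u(\beta)-G_u(\beta_0)|>Cr(\sqrt d+t)\Big)\le2e^{-t^2}.
\end{equation}

Fix $r$ with $C_1\sqrt d/\tau\le r\le2$, where $C_1$ is a large constant. As $G_u$ is odd, \eqref{dud} with radius $2$ gives $\sup|G_u|\le\tau/2$ except with probability $2e^{-c\tau^2}$. On this event, any $u$ counted in $\Delta$ has $|a_u|\ge\tau/2$, because $|g|\le1$. With $\beta_0=\sgn(a_u)\beta_P$, Assumption \ref{A2}(2) gives
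\[
G_u(\widehat\beta_u)-G_u(\beta_0)\ge a_u\big(g(\beta_0)-g(\widehat\beta_u)\big)\ge\frac{\tau}{2A}\|\widehat\beta_u-\beta_0\|^2 .
\]
By \eqref{dud}, for either value of $\beta_0$, this occurs with $2^jr<\|\widehat\beta_u-\beta_0\|\le2^{j+1}r$ with probability at most $2\exp(-c4^j\tau^2r^2)$. Summing over $j\ge0$, both signs and all $u$ gives $\Prob(\Delta>r)\le Ce^{-c\tau^2r^2}$ when $C_1$ is large. Since $\Delta\le2$, integrating this tail proves the lemma.
\end{proof}

\section{Proof for Section 3}

\begin{proof}[Proof of Theorem \ref{lower}]
Under CI, the data can be generated by first drawing all labels and second views, and then drawing each $X_i$ from $P_\beta(\cdot\mid Y_i)$. Let $O$ contain the second views and the observed labels. For any law of the first stage, Lemmas \ref{info} and \ref{assouad} show that the worst-case regret over $\beta$ is at least
\begin{equation}\label{kap}
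cd/(d+\kappa).
\end{equation}
A label of $S_4$ contributes $0$ to $\kappa$, and any other label contributes at most $1$. If $n_3\le n_1$, then $\kappa\le2L$ for any fixed $Q$, and the theorem follows from \eqref{triv}. So assume $n_3>n_1$, and put $n=n_1+n_3$.

\emph{A least favorable prior.} Fix $\delta\in(0,1)$ and $K>K(2n,\delta)$. Modulo null sets, the tests on $2n$ pairs with exponent $K$ form a convex, weak-$*$ compact subset of $L^\infty$. The closed subsets $\{\E_Q\phi\ge1-\delta\}$, $Q\in\mathcal Q$, have empty intersection, so finitely many of them already do. Separation in finite dimensions gives a finitely supported prior $\pi$ under which every such test has average acceptance probability below $1-\delta$.

Let $\bar\Lambda$ be the $\pi$-mixture law of $2n$ pairs $(V,Y)$, and let $q(y\mid v)$ be its conditional law of the labels. The test $1\{2^{2n}q\ge e^K\}$ has exponent $K$. Hence the permutation-invariant event $\{2^{2n}q(Y\mid V)<e^K\}$ has probability above $\delta$. Let $\Lambda$ be $\bar\Lambda$ conditioned on this event. Then $\Lambda$ is exchangeable, $\bar\Lambda\ge\delta\Lambda$, and
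\[
\E_\Lambda\KL(\Lambda_{Y\mid V}\|U)\le\KL(\Lambda\|\bar\Lambda_V\otimes U)\le K+\log(1/\delta).
\]
The left side equals $\sum_{k\le2n}e_k$, where $e_k=\E_\Lambda\kl(\E_\Lambda[Y_k\mid V,Y_{<k}])$. By exchangeability and Jensen's inequality, $e_k$ is nondecreasing. Thus $ne_n\le K+\log(1/\delta)$.

\emph{The regret.} Use the first $n$ pairs of $\Lambda$ for $S_1$ and $S_3$, and independent fair labels for $S_2$ and $S_4$. Include all $2n$ second views in $O$. By exchangeability, each label of $S_3$ contributes at most $2e_n$ to $\kappa$. So $\kappa\le L+2K+2\log(1/\delta)$. Regret is nonnegative and $\bar\Lambda\ge\delta\Lambda$, so \eqref{kap} gives
\[
\M\ge\frac{c\,\delta\,d}{\ell+K+\log(1/\delta)}\ge\frac{c\,\delta^2d}{\ell+K},
\]
where we used $1+\log(1/\delta)\le1/\delta$. Let $K\downarrow K(2n,\delta)$. By (T1), $K(2n,\delta)\le K(4n,\delta^2)+\log2$. Taking the supremum over $\delta^2\le1/2$ yields $\M\ge cd/N(\ell,4n)$. Finally, $4n\le8n_3$.
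\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{upper}]
We may assume $L\ge2$. Assumption \ref{A2}(2) at $-\beta_P$ gives $g(\beta_P)\ge2/A$, and (1) makes $g$ $A$-Lipschitz. Hence
\begin{equation}\label{weak}
\|w-\beta_P\|\le A^{-2}\quad\Longrightarrow\quad g(w)\ge\rho_0:=1/A .
\end{equation}
Let $\mathcal W\subset\mathcal B$ be an $A^{-2}$-net with at most $(3A^2)^d$ points. Put
\[
m=\lfloor n_3/(16A^2)\rfloor,\quad N=N(\ell,m),\quad K_j=2^{-j-1}N,\quad\tau_j=\sqrt{K_j}/(100A).
\]
Let $J\ge0$ be the number of $j\ge1$ with $K_j\ge200\ell$. For $j\le J$, the definition of $N$ gives $K(m,2^{-j})\ge2K_j-\ell>K_j$. So Lemma \ref{bets} applies with $K=K_j$, $\delta=2^{-j}$ and $n=n_3$.

\emph{The estimator.}
\begin{enumerate}
\item For $w\in\mathcal W$, give $S_3$ the pseudolabels $Z_i^w=\sgn(h_w(X_i)-\xi_i)$, with independent $\xi_i$ uniform on $[-1,1]$. For $j\le J$, let $u^{j,w}$ be the weights of Lemma \ref{bets} at level $j$, evaluated on $Z^w$.
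\item Let $\widehat j$ be the smallest $j\le J$ for which some $w$ has $\max_\beta M_{u^{j,w}}(\beta)\ge\tau_j$. Let $\widehat\beta$ be the maximizer for the first such $w$.
\item If there is no such $j$, put $\widehat j=J+1$, and let $\widehat\beta$ maximize $\sum Y_ih_\beta(X_i)$ over the first $\lfloor L/2\rfloor$ labeled observations.
\item Let $\sigma$ be the sign of $\sum Y_ih_{\widehat\beta}(X_i)$ over the other labeled observations. Output $f_{\sigma\widehat\beta}$.
\end{enumerate}

\emph{The selected level.} On $S_3$, let $\mathcal G_0$ be generated by all second views and hidden labels, and let $\mathcal G_i$ add $(X_k,\xi_k)_{k\le i}$. By CI, this filtration satisfies the conditions of Lemma \ref{mest}, and the weights are predictable.

Take $w\in\mathcal W$ nearest to $\beta_P$. Given $\mathcal G_0$, the vector $Z^w$ is a $g(w)$-noisy copy of the labels, and $g(w)\ge\rho_0$ by \eqref{weak}. For $u=u^{j,w}$, Lemma \ref{bets} gives $a_ug(\beta_P)\ge2\tau_j$ except with probability $2\cdot16^{-j}+Ce^{-cK_j}$. Hoeffding's lemma gives $G_u(\beta_P)\ge-\tau_j$ except with probability $e^{-\tau_j^2/2}$. Therefore
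\begin{equation}\label{level}
\Prob(\widehat j>j)\le2\cdot16^{-j}+Ce^{-cK_j},\qquad1\le j\le J .
\end{equation}

\emph{The error up to sign.} For $j\le J$, let $\Delta_j$ be the variable of Lemma \ref{mest} for $\{u^{j,w}\}_w$ and $\tau_j$. Let $\Delta_{J+1}$ be the one for the labeled weights $u_i=Y_i/\tau$, where $\tau^2=\lfloor L/2\rfloor$ and so $a_u=\tau$. Then $\E\Delta_j^4\le Cd^2/K_j^2$ for all $j\le J+1$. For $j=J+1$, this uses $\Delta_{J+1}\le2$ and $K_{J+1}<200\ell$.

The distance $D$ from $\widehat\beta$ to $\{\pm\beta_P\}$ is at most $\Delta_{\widehat j}$. By Cauchy--Schwarz and \eqref{level},
\[
\E D^2\le\sum_{j=1}^{J+1}\frac{Cd}{K_j}\sqrt{\Prob(\widehat j=j)}
\le\frac{Cd}{N}\sum_{j\ge1}2^j4^{-j}+C\sum_{j=1}^{J}\frac d{K_j}e^{-cK_j}
\le\frac{Cd}N+Ce^{-c\ell}.
\]

\emph{The sign.} If $D\le A^{-2}$, then by \eqref{weak} and Hoeffding's inequality, step 4 gives $\|\sigma\widehat\beta-\beta_P\|=D$ except with conditional probability $e^{-cL}$. The regret is then at most $AD^2$. If $D>A^{-2}$, the regret is at most $1\le A^4D^2$. This proves the theorem.
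\end{proof}

\begin{proof}[Proof of Example \ref{logit}]
Let $\gamma_k$ be the standard Gaussian density on $\mathbb R^k$, and put $r(t)=\gamma_1(t)(1+\tanh bt)/2$.

\emph{The robust Bayes rule.} Consider the attack $X\mapsto X-Y\epsilon\beta$. The attacked pair has density $r(\epsilon+yt)\gamma_{d-1}(x^\perp)$, where $t=\beta^\top x$. Since $\tanh$ is odd and $1$-Lipschitz,
\[
\frac{d}{dt}\log\frac{r(\epsilon+t)}{r(\epsilon-t)}
=-2\epsilon+2b-b\tanh b(\epsilon+t)-b\tanh b(\epsilon-t)\ge2b-2\epsilon(1+b^2)\ge1 .
\]
So $f_\beta$ is the Bayes rule for the attacked pair, and $|r(\epsilon+t)-r(\epsilon-t)|\ge c|t|$ for $|t|\le1$. The robust risk of any $f$ is at least its error under this attack, with equality for $f_\beta$. Hence $f_\beta$ minimizes the robust risk, and
\[
\Reg_P(f)\ge c\,\E\big[|\beta^\top X|\,1\{f(X)\ne f_\beta(X),\ |\beta^\top X|\le1\}\big].
\]

\emph{Assumption \ref{A1}.} Take $b=1$, and let $\beta,\beta'$ make an angle $\theta$. In a plane containing both, $f_\beta$ and $f_{\beta'}$ disagree on a wedge of angle $\theta$. The middle third of this wedge, at radii in $[1/2,1]$, has Gaussian mass at least $c\theta$. On it, $|\beta^\top x|$ and $|\beta'^\top x|$ lie in $[c\theta,1]$, and any $f$ disagrees with one of the two rules. So the two regrets sum to at least $c\theta^2$. Since $(\log\cosh)''\le1$, we also have
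\begin{equation}\label{kllog}
H^2(P_\beta,P_{\beta'})\le\KL(P_\beta\|P_{\beta'})\le\tfrac12\|\beta-\beta'\|^2 .
\end{equation}

\emph{Assumption \ref{A2}.} Take $\beta_P=\beta$. Part (1) holds because $\tanh$ is odd and $1$-Lipschitz.

For (2), $g(w)=\E[\tanh(bG)\tanh(G')]$ for standard Gaussians with correlation $\beta^\top w$. By Gaussian integration by parts, its derivative in the correlation is $b\,\E[\cosh^{-2}(bG)\cosh^{-2}(G')]$. This is at least $c$, since $\Prob(|G|\le2,|G'|\le2)\ge0.9$. Now use $1-\beta^\top w=\|w-\beta\|^2/2$.

For (3), let $w$ make an angle $\theta\le1$ with $\beta$; larger angles are trivial. Let $F$ be the distribution function of $Y\beta^\top X$. Then $F'=2r$ and $F''$ are bounded, and Taylor's formula gives
\[
R_P(f_w,\epsilon)=\Prob(Yw^\top X\le\epsilon)=\E\,F\Big(\frac{\epsilon-G\sin\theta}{\cos\theta}\Big)\le F(\epsilon)+C\theta^2 .
\]
Since $F(\epsilon)=R_P(f_\beta,\epsilon)$, this proves (3).
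\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
We use two reductions.

For upper bounds on $N$, take a prior on $\mathcal Q$, and let $\mathcal I$ be the mutual information between the $m$ second views and their labels. By (T2), $K(m,1/2)\le2(\mathcal I+\log2)$. Hence $N\le C(\ell+\mathcal I)$.

For lower bounds, it suffices to find a test with exponent $c\Gamma$ and miss probability at most $Ce^{-c\Gamma}$. For $\delta$ above this miss probability, the ratio defining $N$ is at least $\ell+c\Gamma$. For smaller $\delta$, it is at least $\max\{\ell,e^{c\Gamma}/C\}$. By \eqref{triv}, we may assume here that $\Gamma$ exceeds a large constant.

\emph{(a)} Let $r=\E[Y\mid V]$ under $(Q_+,Q_-)$, and $a=\E r^2\asymp H^2(Q_+,Q_-)$. A point prior gives $\mathcal I\le ma$. Accept when $\prod_i(1+\sigma y_ir(v_i))\ge e^{ma/8}$ for some $\sigma=\pm1$. By Markov's inequality, this test has exponent $ma/8-\log2$. Moreover
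\[
\E(1+Yr)^{-1/2}=\tfrac12\E\big(\sqrt{1+r}+\sqrt{1-r}\big)\le e^{-a/8},
\]
so the miss probability is at most $e^{-ma/16}$.

\emph{(b)} Give $\mu$ independent coordinates $\pm s/\sqrt{d_2}$. Given the labels, the $d_2$ columns of the data matrix are independent. Each has $\chi^2$-divergence $\cosh(ms^2/d_2)-1$ from a standard Gaussian vector. Hence
\[
\mathcal I\le d_2\log\cosh(ms^2/d_2)\le\min\{ms^2,m^2s^4/d_2\}.
\]
Also $\mathcal I\le m\log2$.

For the test, let $m'=\lfloor m/2\rfloor$ and $\widehat\mu=\sum_{i\le m'}Y_iV_i/\sqrt{m'}$, a Gaussian vector with mean $\sqrt{m'}\mu$ and identity covariance. Except with probability $2e^{-m's^2/8}$,
\[
\widehat\mu^\top\mu\ge\sqrt{m'}\|\mu\|^2/2,\qquad\|\widehat\mu\|\le2\sqrt{m'}\|\mu\|+\sqrt{d_2}.
\]
On this event, a fresh pair has $\E[Y\sgn(\widehat\mu^\top V)\mid\widehat\mu]\ge a:=c\min\{1,s,s^2\sqrt{m'/d_2}\}$. Accept when the average of $Y_i\sgn(\widehat\mu^\top V_i)$ over the next $m'$ pairs is at least $a/2$. By Hoeffding's inequality, the exponent is $m'a^2/8\asymp\Gamma$ and the miss probability is at most $3e^{-c\Gamma}$.

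\emph{(c), the test.} By \cite[Theorem 1.2]{dgkpp}, two laws on $k$ points can be tested for equality against total variation at least $s$, with both errors at most $e^{-t}$, using
\[
C\big(k^{2/3}t^{1/3}s^{-4/3}+(\sqrt{kt}+t)s^{-2}\big)
\]
samples from each. For $t=c\Gamma$, this is at most $m/4$. Let $\phi_0$ accept when each label occurs at least $m/4$ times and this tester declares the two classes different. Its miss probability is at most $e^{-t}+2e^{-m/8}$. For i.i.d.\ $V_i$ with any law, $\bar\phi_0(V)=2^{-m}\sum_y\phi_0(V,y)$ has mean at most $e^{-t}$. So $\phi_0\,1\{\bar\phi_0\le e^{-t/2}\}$ has exponent $t/2$, and its miss probability is larger by at most $e^{-t/2}$.

\emph{(c), the first two terms.} Use symbols $V=(j,z)\in[k']\times\{\pm1\}$, where $k'=\lfloor k/2\rfloor$, and independent fair signs $\sigma_j$. Let $j$ be uniform and independent of $Y$, and let $\E[z\mid j,Y]=s\sigma_jY$. Then $\TV(Q_+,Q_-)=s$. By the chain rule and symmetry,
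\[
\mathcal I\le m\,\E\big(\E[Y_1\mid V,Y_{-1}]\big)^2=ms^2\,\E\big(\E[\sigma_1\mid(V_i,Y_i)_{i\ge2}]\big)^2 .
\]
The last expectation is at most $1$. It is also at most twice the mutual information between $\sigma_1$ and the other pairs, hence at most $2ms^2/k'$. This gives the first two terms of $\Gamma$.

\emph{(c), the cubic term.} We may assume $8\le m\le k'/8$. For smaller $m$ use \eqref{triv}, and for larger $m$ use the quadratic term. Make each cell $j$ independently \emph{heavy} with probability $q=4m/k'$, and \emph{light} otherwise. A heavy cell has weight $1$, and its $z$ is a fair sign independent of $Y$. A light cell has weight $\lambda=48sm/k'\le3$, and $z=\sigma_jY$. Draw cells in proportion to their weights, independently of $Y$. Let the sample size be Poisson with mean equal to the total weight, so that the cells are independent.

By Chebyshev's inequality, there are more than $6m$ heavy cells with probability at most $1/8$. The number of observations in heavy cells has mean $4m$ and variance at most $8m$, so it is below $m$ with probability at most $1/9$. Outside these events the light cells have total weight at least $12sm$, so $\TV(Q_+,Q_-)\ge2s/(1+2s)\ge s$.

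Apply a test with miss probability at most $1/2$ to the first $m$ pairs, and reject if there are fewer. It accepts with probability at least $3/8$. By (T2), $\frac38K(m,1/2)\le\mathcal I'+\log2$, where $\mathcal I'$ is the expected divergence from $U$ of the labels given the Poisson sample of second views.

In a cell with $i\ge1$ observations, the labels are uniform if the cell is heavy, and equal to $\pm z$ if it is light. If $\alpha_i$ is the posterior probability that it is light, their $\chi^2$-divergence from $U$ is $\alpha_i^2(2^{i-1}-1)$. Moreover
\[
\Prob(\text{count}=i)\,\alpha_i^2\le\frac{(\lambda^i/i!)^2}{qe^{-1}/i!}.
\]
Therefore
\[
\mathcal I'\le\frac{ek'}q\sum_{i\ge2}\frac{(2\lambda^2)^i}{i!}\le\frac{Ck'\lambda^4}q\le\frac{Cm^3s^4}{k^2}.
\]

In all three cases, multiplying $m$ by a constant changes $\ell+\Gamma(m)$ by at most a constant factor. The rate now follows from Theorems \ref{lower} and \ref{upper}.
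\end{proof}

\section{Proof for Section 5}

\begin{proof}[Proof of Proposition \ref{noci}]
\emph{Lower bound.} Take $b=1$. First fix $\Theta=(e_1,\dots,e_{d_2})$. By \eqref{kllog}, the data laws have divergence at most $L\|\beta-\beta'\|^2$. Pinsker's inequality and Lemma \ref{assouad} with $k=d_2$ give the first term. If $d_2\ge d/2$, the second term is at most twice the first.

Otherwise let $k=d-d_2+1\ge d/2$, let $\beta$ be supported on the first $k$ coordinates, and put $\Theta=(\beta,e_{k+1},\dots,e_d)$. The divergence is now at most
\[
\tfrac12\big(L+s^2(n_1+n_3)\big)\|\beta-\beta'\|^2\le(L+s^2n_3)\|\beta-\beta'\|^2 .
\]
Lemma \ref{assouad} gives the second term.

\emph{Upper bound.} We may assume $L\ge1$. We have $\E[YX]=a\beta$ with $c\le a\le1$. The labeled average $\widehat\mu$ of $YX$ has covariance at most $I_d/L$, so $\E\|\widehat\mu-a\beta\|^2\le d/L$.

If $n_3\ge1$, let $\Pi$ project onto the columns of $\widehat\Theta=(sn_3)^{-1}\sum_{S_3}X_iV_i^\top$. The vector $\widehat\Theta\Theta^\top\beta$ lies in the range of $\Pi$. It is an average of copies of $X(\beta^\top X+G/s)$, with $G$ an independent standard Gaussian. So it has mean $\beta$ and mean squared error at most $Cd/(s^2n_3)$. Since $\Pi$ is independent of $\widehat\mu$,
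\[
\E\|\Pi\widehat\mu-a\beta\|^2\le\frac{d_2}L+\frac{Cd}{s^2n_3}.
\]
Normalize whichever of $\widehat\mu$ and $\Pi\widehat\mu$ has the smaller bound. Since $\big\|x/\|x\|-\beta\big\|\le2\|x-a\beta\|/a$, Assumption \ref{A2}(3) bounds the expected regret by
\[
C\min\Big\{1,\ \frac dL,\ \frac{d_2}L+\frac d{s^2n_3}\Big\},
\]
which has the stated order.
\end{proof}

\end{document}
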